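# Agnostic Learning of $\mathsf{AC}^0[q]$ by Comparing Two Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Carmosino, Impagliazzo, Kabanets and Kolokolova [2] that $\mathsf{AC}^0[q]$, for $q$ prime, is agnostically learnable in quasi-polynomial time, with membership queries, under the uniform distribution. To label an input, our hypothesis builds one matrix for each of the two possible labels, and outputs the label whose matrix has smaller rank.

- The proof needs no hardness amplification, list decoding or hybrid argument, and it treats all primes at once.
- The error is $3\cdot\mathsf{opt}+\epsilon$, in place of the $\mathsf{poly}(\log n)\cdot\mathsf{opt}$ of [2]. Here $\mathsf{opt}$ is the error of the best circuit in the class.

**Keywords and phrases** agnostic learning, $\mathsf{AC}^0[q]$, low-degree polynomials, matrix rank, Nisan-Wigderson generator

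## 1 Introduction

The lower bounds of Razborov [16] and Smolensky [19] for $\mathsf{AC}^0[q]$ are natural in the sense of [17]. Carmosino, Impagliazzo, Kabanets and Kolokolova [1] used this fact to learn the class with membership queries. In [2] they extended their algorithm to targets that are only close to the class. Their main theorem says that a function within a non-negligible distance $\beta$ of $\mathsf{AC}^0[q]$ can be learned in quasi-polynomial time with error $\mathsf{poly}(\log n)\cdot\beta$.

Their proof composes several reductions, and they ask for an algorithm that is easier to understand [2, Section 6]. We give one, and it has smaller error.

▶ **Theorem 1** (Agnostic learning of $\mathsf{AC}^0[q]$)**.** *Fix a prime $q$ and a depth $d\ge1$. There is a randomized algorithm that, given $n,s\ge 2$, $0<\epsilon,\delta\le 1/2$, and membership queries to any $f\colon\{0,1\}^n\to\{0,1\}$, outputs with probability at least $1-\delta$ a circuit $C$ with*
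$$\mathrm{dist}(C,f)\le 3\cdot\mathsf{opt}+\epsilon .$$
*Here $\mathrm{dist}$ is relative Hamming distance, and $\mathsf{opt}$ is the distance from $f$ to the nearest $\mathsf{AC}^0[q]$ circuit of depth at most $d$ and size at most $s$. The running time is $\exp(O(\log^2 n\cdot\log^{2d}(s/\epsilon)))\cdot\mathsf{poly}(\log(1/\delta))$.*

To recover [2, Theorem 1], suppose that $\mathsf{opt}\le\beta$ and take $\epsilon=\beta$. The error is at most $4\beta$, and the time is quasi-polynomial whenever $s$ and $1/\beta$ are.

Theorem 1 follows by routine steps from a statement about polynomials. Another learner for these, over $\mathbf{GF}(2)$, was also requested in [2].

▶ **Theorem 2** (Agnostic learning of polynomials)**.** *Fix a prime $q$. There is a randomized algorithm that, given $n\ge2$, $D\ge1$, and membership queries to any $f\colon\{0,1\}^n\to\{0,1\}$, runs in time $\exp(O(D^2\log^2 n))$ and outputs a circuit $C$ such that*
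$$\mathbb{E}[\mathrm{dist}(C,f)]\le 3\cdot\mathrm{dist}(f,P)$$
*for every polynomial $P$ over $\mathbf{GF}(q)$ of degree at most $D$.*

### 1.1 Our approach

As in [1, 2], we use the Nisan-Wigderson (NW) generator [15] to turn $f$ into truth tables of quasi-polynomial length $L$. In [2], a rank test distinguishes these tables from random ones. The hybrid argument then gives a predictor whose advantage is only about $1/L$.

Much of that proof is there to repair this loss. The function $f$ is first encoded with the direct product and Hadamard codes, and the weak predictor is passed through the local list decoders for both [6, 9]. Encoding also increases the noise, so its strength must be tuned to the tolerance of the test. This is the source of the factor $\mathsf{poly}(\log n)$.

We avoid the loss by looking at how the rank responds to a change in one entry. Each truth table has an associated symmetric matrix, and there is a fixed set containing at least a third of the positions with the following property:

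> If the matrix has rank $r$, then at all but $r$ of these positions, flipping the bit increases the rank.

So we guess a missing bit by choosing the value that gives the smaller rank. This predictor is already accurate, and nothing has to be amplified.

### 1.2 Our techniques

The proof consists of three short lemmas.

1. The rank is at most the distance of the table from any low-degree polynomial (Lemma 4).
2. The number of wrongly guessed positions is at most the rank (Lemma 5).
3. The NW generator maps low-degree polynomials to low-degree polynomials, preserves relative distance in expectation, and has entries that share few seed bits (Lemma 6).

Several other ingredients of [2] disappear along with the amplification. We never consider a random truth table, so we need no largeness argument. We track only degrees, so the NW design need not be implemented by $\mathsf{AC}^0[q]$ circuits. Finally, one matrix replaces the separate natural properties for $q=2$ and $q>2$.

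The argument is specific to polynomials. It does not reprove the additional reduction in [2, Section 4], which applies to arbitrary tolerant natural properties.

### 1.3 Related work

Agnostic learning was defined by Kearns, Schapire and Sellie [11]. The only earlier route to agnostic learning of $\mathsf{AC}^0[q]$ in quasi-polynomial time that we know is that of [2], which Gur et al. [7] also follow. Karchmer [10] adapts the hybrid argument to other classes, and [5] surveys the area. Gheorghiu [4] gives query learners with error $\mathsf{opt}+\epsilon$ for DNFs and $\mathsf{AC}^0$, using the fact that these classes simplify under random restrictions. Kopparty and Srinivasan [13] give an algebraic compression algorithm for $\mathsf{AC}^0[2]$, which reads the entire truth table.

Most of our ingredients are known. The polynomial design and the lookup tables are due to Nisan and Wigderson [15]. Reading the generator's output as the truth table of an easy function is the central idea of [1], and preservation of distance in expectation is observed in [2]. Lemma 4 is essentially Razborov's rank bound [16]. For $q=2$, his matrices (see [2, Appendix A]) are submatrices of a matrix like ours, after complementing the variables.

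The entries of our matrix are Reed-Muller syndromes. Saptharishi, Shpilka and Volk [18], and Kopparty and Potukuchi [12], use such syndromes to decode exactly from random errors. We allow arbitrary errors and ask only for most positions. The dimension count in Lemma 5 was suggested by the closure bound of Nie and Wang [14]. Bounding the error of a learner by hiding one label is the leave-one-out method, as in [8].

Our contribution is the rank-comparison predictor of Lemma 5, and its use in place of the reconstruction procedure of [1, 2].

**Remainder of the paper.** Section 2 fixes notation, Section 3 proves both theorems, and Section 4 lists open questions. The appendix recalls the standard approximation of circuits by polynomials.

## 2 Preliminaries

Throughout, $q$ is a fixed prime and $\mathbb{F}=\mathbf{GF}(q)$. We regard bits as elements of $\mathbb{F}$, and polynomials over $\mathbb{F}$ as functions on the Boolean cube. For $g,h\colon\{0,1\}^m\to\mathbb{F}$, we write $\mathrm{DIST}(g,h)=|\{y: g(y)\neq h(y)\}|$ and $\mathrm{dist}(g,h)=\mathrm{DIST}(g,h)/2^m$. The Hamming weight of $y$ is $|y|$. Hidden constants may depend on $q$ and $d$.

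### 2.1 Learning algorithms

A learner may query the target $f$ at inputs of its choice. It must output an ordinary Boolean circuit $C$, which has no oracle gates and need not belong to the class being learned. The error of $C$ is $\mathrm{dist}(C,f)$.

### 2.2 Circuits and polynomials

An $\mathsf{AC}^0[q]$ circuit has NOT gates and unbounded fan-in AND, OR and $\mathrm{MOD}_q$ gates. A $\mathrm{MOD}_q$ gate outputs 1 exactly when the sum of its inputs is nonzero modulo $q$. The size of a circuit is its number of gates. We need one classical fact, proved in Appendix A.

▶ **Lemma 3** (Polynomial approximation [16, 19])**.** *Let $h$ be computed by an $\mathsf{AC}^0[q]$ circuit of size at most $s$ and depth at most $d$. For every integer $r\geq1$, some polynomial $P$ over $\mathbb{F}$ of degree at most $((q-1)r)^d$ satisfies $\mathrm{dist}(h,P)\le s\,q^{-r}$.*

## 3 Agnostic learning from rank comparison

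### 3.1 The matrix of a truth table

Given an integer $\Delta\ge1$, set
$$t=5\Delta^2,\qquad \ell=2t+\Delta+1,\qquad L=2^\ell,\qquad I=\{a\in\{0,1\}^\ell : |a|\le t\}.$$
Every $\ell$-bit string is in $I$, is the bitwise complement of a string in $I$, or has one of the $\Delta$ weights $t+1,\dots,t+\Delta$. Since $\binom{\ell}{i}\le L/\sqrt{\ell}\le L/(3\Delta)$ for all $i$, we get $L\le 2|I|+L/3$. Hence
$$|I|\ge L/3. \tag{1}$$

For $y\in\{0,1\}^\ell$, let $v_y\in\mathbb{F}^I$ be the column vector of values at $y$ of the multilinear monomials of degree at most $t$. That is, $(v_y)_b=\prod_{i:\,b_i=1}y_i$ for $b\in I$. To a function $g\colon\{0,1\}^\ell\to\mathbb{F}$ we associate the symmetric matrix
$$M(g)=\sum_{y\in\{0,1\}^\ell}(-1)^{|y|}\,g(y)\,v_yv_y^{\mathsf T}.$$
All ranks are over $\mathbb{F}$.

▶ **Lemma 4** (Distance bounds rank, after [16])**.** *If $p$ is an $\ell$-variate polynomial of degree at most $\Delta$, then $\mathrm{rank}\,M(g)\le\mathrm{DIST}(g,p)$.*

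**Proof.** Each entry of $M(p)$ is a linear combination of sums $\sum_y(-1)^{|y|}m(y)$, where $m$ is a monomial of degree at most $\Delta+2t<\ell$. Some variable does not occur in $m$, and flipping that variable cancels the terms of the sum in pairs. Thus $M(p)=0$. It follows that $M(g)=M(g-p)$, which is a sum of $\mathrm{DIST}(g,p)$ matrices of rank one. ◀

### 3.2 Predicting a missing bit

For a Boolean function $g$ on $\{0,1\}^\ell$ and a position $a\in I$, define $\mathsf{Pred}_a(g)$ as follows.

> Set the entry of $g$ at $a$ first to 0 and then to 1, and compute the rank of $M$ in each case. Output the bit that gives the smaller rank, or 0 in case of a tie.

Note that $\mathsf{Pred}_a(g)$ never reads $g(a)$.

▶ **Lemma 5** (Rank bounds mistakes)**.** *For every $g\colon\{0,1\}^\ell\to\{0,1\}$, at most $\mathrm{rank}\,M(g)$ positions $a\in I$ have $\mathsf{Pred}_a(g)\ne g(a)$.*

**Proof.** Write $M=M(g)$, and let $U$ be its column space. Order $I$ by weight. The square matrix with columns $v_a$, for $a\in I$, is then triangular with ones on the diagonal, because $(v_a)_b$ is 1 if $b\le a$ coordinatewise and 0 otherwise. So these vectors are linearly independent, and at most $\mathrm{rank}\,M$ of them lie in $U$.

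We show that the prediction is correct whenever $v_a\notin U$. The correct bit gives the matrix $M$, and the wrong bit gives $M'=M\pm v_av_a^{\mathsf T}$. Since $v_a\notin U$, there is a vector $w$ with $w^{\mathsf T}M=0$ and $w^{\mathsf T}v_a=1$. By symmetry $Mw=0$, so $M'w=\pm v_a$. The column space of $M'$ therefore contains $v_a$, and hence also every column of $M=M'\mp v_av_a^{\mathsf T}$. It is thus strictly larger than $U$, and $\mathrm{rank}\,M'>\mathrm{rank}\,M$. ◀

### 3.3 The NW generator

Given $n\geq 2$ and $D\geq 1$, put $k=\lceil\log_q n\rceil$ and $\Delta=(q-1)kD$, and take $\ell$, $L$ and $I$ as in Section 3.1. Fix distinct elements $\alpha_1,\dots,\alpha_n$ of the field $K=\mathbf{GF}(q^k)$. Identify $y\in\{0,1\}^\ell$ with the univariate polynomial $y(X)=\sum_{i=1}^{\ell}y_iX^{i-1}$.

A *seed* $z$ is a list of $n$ tables $z_1,\dots,z_n\colon K\to\{0,1\}$. Each $y$ reads one bit from each table:
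$$z|_y=\big(z_1(y(\alpha_1)),\dots,z_n(y(\alpha_n))\big)\in\{0,1\}^n .$$
For $f\colon\{0,1\}^n\to\mathbb{F}$, the output of the generator on seed $z$ is the $\ell$-variate function $G^f_z(y)=f(z|_y)$.

▶ **Lemma 6** (Properties of the generator)**.** *Let $P$ be an $n$-variate polynomial of degree at most $D$.*

1. *For every seed $z$, the function $G^P_z$ is a polynomial of degree at most $\Delta$.*
2. *For a uniformly random seed, $\mathbb{E}_z[\mathrm{DIST}(G^f_z,G^P_z)]=L\cdot\mathrm{dist}(f,P)$.*
3. *If $y\ne a$, then $y(\alpha_j)=a(\alpha_j)$ for fewer than $\ell$ indices $j$.*

**Proof.** (1) Identify $K$ with $\mathbb{F}^k$ by choosing a basis. The $k$ coordinates of $y(\alpha_j)$ are linear forms in $y_1,\dots,y_\ell$. Like every function from $\mathbb{F}^k$ to $\mathbb{F}$, the table $z_j$ is a polynomial of degree at most $(q-1)k$. So each bit of $z|_y$ has degree at most $(q-1)k$ in $y$, and $P(z|_y)$ has degree at most $\Delta$.

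(2) For each of the $L$ strings $y$, the point $z|_y$ is uniform in $\{0,1\}^n$.

(3) The polynomial $y(X)-a(X)$ is nonzero and has degree less than $\ell$. ◀

### 3.4 The case of low-degree polynomials

We now prove Theorem 2. For $a\in I$ and $x\in\{0,1\}^n$, let $z[a\leftarrow x]$ be the seed obtained from $z$ by overwriting $z_j(a(\alpha_j))$ with $x_j$, for every $j$.

**The algorithm.**

1. Choose $a\in I$ and a seed $z$, uniformly and independently. Write $g_x=G^f_{z[a\leftarrow x]}$, and note that $g_x(a)=f(x)$.
2. For each $y\neq a$, the point $z[a\leftarrow x]|_y$ depends only on those bits $x_j$ for which $y(\alpha_j)=a(\alpha_j)$. Query $f$ at this point for every setting of these bits, and store the answers as a lookup table for the map $x\mapsto g_x(y)$.
3. Output the circuit $C$ that, on input $x$, looks up $g_x(y)$ for all $y\ne a$ and returns $\mathsf{Pred}_a(g_x)$.

**Running time.** The field $K$ has fewer than $qn$ elements and can be constructed by exhaustive search. By Lemma 6(3), each lookup table has fewer than $L$ entries, so there are fewer than $L^2$ queries. Apart from the lookups, $C$ forms two matrices with at most $L$ rows and columns and runs Gaussian elimination on them. It can therefore be built in time $\mathsf{poly}(n,L)=\exp(O(D^2\log^2n))$.

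**Error.** Let $P$ have degree at most $D$, and let $x$ be uniform. For each fixed $a$, the seed $z[a\leftarrow x]$ is uniform, since we have only replaced $n$ bits of $z$ by fresh random bits. So $(a,g_x)$ has the same distribution as $(a,G^f_z)$, and
$$
\begin{aligned}
\mathbb{E}_{a,z}[\mathrm{dist}(C,f)]
&=\Pr_{a,z,x}\big[\mathsf{Pred}_a(g_x)\ne g_x(a)\big]\\
&=\Pr_{a,z}\big[\mathsf{Pred}_a(G^f_z)\ne G^f_z(a)\big]\\
&\le \mathbb{E}_z\big[\mathrm{rank}\,M(G^f_z)\big]\,/\,|I| &&\text{by Lemma 5}\\
&\le \mathbb{E}_z\big[\mathrm{DIST}(G^f_z,G^P_z)\big]\,/\,|I| &&\text{by Lemmas 4 and 6(1)}\\
&= (L/|I|)\cdot\mathrm{dist}(f,P) &&\text{by Lemma 6(2)}\\
&\le 3\cdot\mathrm{dist}(f,P) &&\text{by inequality (1).}
\end{aligned}
$$
This proves Theorem 2. ◀

### 3.5 The case of $\mathsf{AC}^0[q]$

It remains to deduce Theorem 1.

**Passing to a polynomial.** Set $r=\lceil\log_q(12s/\epsilon)\rceil$ and $D=((q-1)r)^d$. Apply Lemma 3 to the circuit nearest to $f$. By the triangle inequality, some polynomial $P$ of degree at most $D$ has $\mathrm{dist}(f,P)\le\mathsf{opt}+\epsilon/12$. With this $D$, the algorithm of Theorem 2 has expected error at most $3\cdot\mathsf{opt}+\epsilon/4$.

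**Raising the confidence.** Let $\theta=3\cdot\mathsf{opt}+\epsilon/2$. We may assume $\theta<1$, as otherwise every circuit meets the required bound. By Markov's inequality, one run has error above $\theta$ with probability at most $(\theta-\epsilon/4)/\theta\le1-\epsilon/4$.

Make $R=\lceil(4/\epsilon)\ln(2/\delta)\rceil$ independent runs. Compare each resulting circuit with $f$ on $O(\epsilon^{-2}\log(R/\delta))$ fresh uniform inputs, and output the one with the fewest disagreements. With probability at least $1-\delta/2$, some run has error at most $\theta$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all $R$ observed error rates are within $\epsilon/4$ of the true ones. When both events occur, the output has error at most $\theta+\epsilon/2=3\cdot\mathsf{opt}+\epsilon$.

Since $D=O(\log^d(s/\epsilon))$, the running time is as stated. This proves Theorem 1. ◀

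## 4 Open questions

The constant 3 enters only through inequality (1). For a fixed $0<\gamma<1$, taking $t=\lceil\Delta^2/\gamma^2\rceil$ gives $|I|\ge(1-\gamma)L/2$ by the same count, which lowers the constant to $2/(1-\gamma)$. Our analysis stops there, because $|I|<L/2$. Can a similarly direct predictor reach the error $\mathsf{opt}+\epsilon$ asked for in [2]? The recent exponential correlation bounds for polynomials [3] may be useful here.

Our hypothesis computes the ranks of matrices of quasi-polynomial size. Can the same error be achieved by a learner that outputs a polynomial of polylogarithmic degree?

## A Polynomial approximation of $\mathsf{AC}^0[q]$

For completeness, we recall the argument of Razborov [16] and Smolensky [19].

**Proof of Lemma 3.** Replace a NOT gate with input $u$ by $1-u$, and a $\mathrm{MOD}_q$ gate with inputs $u_i$ by $(\sum_iu_i)^{q-1}$. Both are exact on Boolean inputs. Replace an OR gate by
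$$1-\prod_{j=1}^{r}\Big(1-\big(\textstyle\sum_i c_{ji}u_i\big)^{q-1}\Big),$$
where the $c_{ji}\in\mathbb{F}$ are uniform and independent. This is correct when all $u_i$ are 0. On any other Boolean input, it is wrong only if all $r$ linear forms vanish, which has probability $q^{-r}$. Treat AND gates by De Morgan's law.

Each gate polynomial has degree at most $(q-1)r$, so their composition $P$ has degree at most $((q-1)r)^d$. Fix an input $x$. By a union bound, with probability at least $1-s\,q^{-r}$ every gate polynomial is correct on the values that its gate receives in the original circuit, and then $P(x)=h(x)$. Hence $\mathbb{E}[\mathrm{dist}(h,P)]\le s\,q^{-r}$, and some choice of the coefficients achieves this bound. ◀
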